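# Heritability estimation in case-control studies when recruitment depends on the liability

Claude

*Autonomous unpublished manuscript*

## Abstract

The heritability of a disease is defined through an unobserved liability. Its usual case-control estimators assume that the chance of entering the study depends on the liability only through the diagnosis. This fails when severe cases or unusually healthy controls are preferred. We ask what can be learned when the recruitment probability is an unknown function of the liability. We show that heritability can still be estimated, even if the prevalence is unknown. Our main result is the minimax rate as a joint function of the sample size, the number of SNPs and the prevalence. We obtain it both when every liability can be recruited and when some may be excluded. One estimator attains both rates, and the lower bounds hold even for monotone recruitment rules.

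## 1 Introduction

Heritability measures how much of the variability of a trait is genetic. For a disease it is defined, following Falconer (1965), through a continuous liability: an individual is affected when the liability exceeds a threshold.

For quantitative traits the statistical theory is well developed. Verzelen and Gassiat (2018) give minimax rates, and Kong and Valiant (2018) study samples much smaller than the dimension. Chen, Liu and Mukherjee (2024) treat generalized linear models under random sampling. Gal, Sankararaman and Rosset (2026) describe the bias caused by omitted variance components.

Case-control studies oversample the cases. Lee et al. (2011) proposed a multiplicative correction. Golan, Lander and Rosset (2014) built the oversampling into a moment estimator, later extended by Weissbrod, Flint and Rosset (2018). Bonnet (2016) studied its consistency when the number $n$ of individuals is proportional to the number $N$ of SNPs.

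Bonnet's model describes recruitment by two numbers, $p_{case}$ and $p_{control}$. A patient just above the threshold is thus as likely to be enrolled as one far above it. Sampling from the extremes is known to distort heritability estimates, and can be corrected for when the sampling thresholds are known (Yap et al., 2018). Barry et al. (2026) review other corrections for selection. We ask what happens when the two numbers are replaced by an **unknown function of the liability**. We are not aware of earlier work on identification or optimal rates in this model.

At first sight the problem is not identifiable, since more extreme recruitment and higher heritability both increase the genetic distance between cases and controls. They can nevertheless be separated. Let $K$ be the prevalence and put

$$H=\log\frac1K,\qquad L=\frac{\log n}{\log\big(2+\frac{N}{nH}\big)},$$

$$\psi_1=\frac1{L^2(L+H)},\qquad \psi_2=\frac1{H^{3/4}L^{1/2}(L+H)^{1/4}}. \tag{1}$$

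We prove that the minimax error is of order $\psi_1$ when the recruitment probability stays within a constant factor of its average in each group. It is of order $\psi_2$ when the probability is only bounded above in this way. In particular:

| Regime | $\psi_1$ | $\psi_2$ |
|---|---|---|
| $n\asymp N$, $K$ fixed | $(\log n)^{-3}$ | $(\log n)^{-3/4}$ |
| $n\asymp N$, $K$ a negative power of $n$ | $(\log n)^{-3}$ | $(\log n)^{-3/2}$ |
| $n=N^a$, $2/3<a<1$ | $1/\log(1/K)$ | $1/\log(1/K)$ |

In the last regime, uniformly consistent estimation is possible if and only if the prevalence tends to zero.

Our method combines several known ideas.

- Selection reduces genetic variance (Bulmer, 1971). Yuan et al. (2020) used this effect among cases to detect heterogeneity.
- The accuracy of a polygenic score is tied to heritability (Daetwyler, Villanueva and Woolliams, 2008).
- In one-dimensional deconvolution, restrictions on the signal can identify an unknown Gaussian noise variance (Matias, 2002; Schwarz and Van Bellegem, 2010). Kneip, Simar and Van Keilegom (2015) estimate this variance when the signal has a boundary. This is the closest statistical work.
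- Lindsay (1989) estimates such a variance from moment matrices; see also Wu and Yang (2020).

Here the variable to be deconvolved is unobserved and must be learned from $N$ genotypes. The prevalence governs both how well it is learned and how narrow the signal is.

Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 state the upper and lower bounds. Section 6 contains an example and Section 7 a discussion. The proofs are in Section 8 and the Appendix.

## 2 Model and definitions

We write $\gamma$, $\phi$ and $\bar\Phi$ for the standard Gaussian measure, density and upper tail, and $|\cdot|$ for the Euclidean norm. The space of polynomials of degree at most $m$ is $\Pi_m$. The $h_j$ are the Hermite polynomials, orthonormal in $L^2(\gamma)$, whose norm is $\|\cdot\|_\gamma$. With $W\sim\gamma$, put

$$U_\theta g(x)=\mathbb E\,g\big(\theta x+\sqrt{1-\theta^2}\,W\big).$$

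This operator is self-adjoint on $L^2(\gamma)$, and $U_\theta h_j=\theta^jh_j$.

### 2.1 Liability model

In the population, the genotypes $A_1,\dots,A_N$ of an individual are independent, with unknown means and unknown variances $\sigma_k^2>0$. Let $Z_k=(A_k-\mathbb EA_k)/\sigma_k$. The liability and the disease status are

$$l=Z\cdot u+e,\qquad Y=\mathbf 1\{l>t\}.$$

The effects $u\in\mathbb R^N$ are fixed and unknown. The heritability is $\eta=|u|^2$, and $e\sim\mathcal N(0,1-\eta)$ is independent of $Z$. As usual, the threshold and the prevalence are linked by $K=\bar\Phi(t)$.

### 2.2 Case-control study

An individual is recruited with probability $p(l)$, where $p:\mathbb R\to[0,1]$ is unknown. Define

$$w_1=\frac{p\,\mathbf 1_{(t,\infty)}}{\int_t^\infty p\,d\gamma},\qquad w_0=\frac{p\,\mathbf 1_{(-\infty,t]}}{\int_{-\infty}^tp\,d\gamma}.$$

We observe the genotypes of $n_1$ cases and $n_0$ controls, all independent, and $n=n_0+n_1$. In group $y$, the law $\mathbb P_y$ of $Z$ has density proportional to $\mathbb E[w_y(Z\cdot u+e)\mid Z]$ with respect to its population law.

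Let $\nu_y=w_y\gamma$, let $\mu_y$ be its mean, and put $\Lambda=\mu_1-\mu_0$. When $p$ is constant on each side of $t$, as in Bonnet (2016), $\Lambda$ equals

$$\lambda=\frac{\phi(t)}{K(1-K)}.$$

## 3 Heritability estimator

### 3.1 Method of Golan et al. (2014)

Split each group into two halves. In the first half, let $\hat\sigma_k^2$ be the empirical variance of $A_k$ among controls. Let $d_k$ be the difference between the case and control means of $A_k$, divided by $\hat\sigma_k$. Define the score

$$S=\frac1{|d|}\sum_{k=1}^N d_k\frac{A_k}{\hat\sigma_k}.$$

In the second half, let $\Delta$ be the mean score of the cases minus that of the controls.

Then $|d|\Delta$ is the inner product of the standardized case-control differences of the two halves. The quantity $|d|\Delta/\lambda^2$ is a split-sample form of the estimator of Golan et al., using only pairs with one member in each half. By Lemma 2 below,

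$$\frac{|d|\Delta}{\lambda^2}=\eta\,\frac{\Lambda^2}{\lambda^2}\big(1+O_p(N^{-1/6})\big). \tag{2}$$

Since $\Lambda$ depends on $p$, a second equation is needed.

### 3.2 Our method

Let $r$ be the population correlation between $S$ and $l$. Among the recruited cases, the centered score behaves like

$$r(l-\mu_1)+\sqrt{1-r^2}\,W,\qquad l\sim\nu_1.$$

A law supported on a half-line has no Gaussian convolution factor. Hence $1-r^2$ is the largest Gaussian variance that can be removed from the score while leaving a probability law.

Let $\hat a_j$ be the average of $h_j(S_i-\bar S)$ over the cases of the second half, where $\bar S$ is their mean score. For $\rho\in(0,1]$, define a linear functional on polynomials by $\hat M_\rho(h_j)=\hat a_j/\rho^j$. With the constants $\kappa$ and $c_0$ of Section 4, put

$$\varepsilon_N=N^{-\kappa/2},\qquad \hat m=1\vee\Big\lfloor\frac{c_0\log n}{\log(2+|d|/\Delta)}\Big\rfloor .$$

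Call $\rho$ *feasible* if

$$\hat M_\rho(q^2)\ge-\varepsilon_N\|q\|_\gamma^2\qquad\text{for all }q\in\Pi_{\hat m}.$$

This is a condition on the least eigenvalue of a matrix of order $\hat m+1$. Let $\hat r$ be the infimum of the feasible values, and define

$$\hat\eta=\frac{\hat r^{\,2}\,|d|}{\Delta}\wedge1 .$$

We set $\hat\eta=0$ if $\Delta\le0$ or if a quantity above is undefined. The estimator uses neither $K$ nor $p$.

## 4 Rate of convergence of the heritability estimator $\hat\eta$

Fix $\kappa\in(0,1/6]$ and $\Gamma>1$. Throughout, $c$, $C$ and all implicit constants are positive and depend only on $\kappa$ and $\Gamma$. We take $N$ larger than a constant of the same kind.

**Assumption 1.** $\mathbb Ee^{xZ_k}\le e^{x^2/\kappa}$ for all $k$ and all real $x$. Moreover, $\kappa\le\eta\le1-\kappa$ and $\max_k|u_k|\le N^{-2/5}$.

**Assumption 2.** $n_0\wedge n_1\ge\kappa n$, $\;N^{2/3+\kappa}\le n\le N^{1/\kappa}$, and $n^{-1/\kappa}\le K\le1/2$.

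For small $\kappa$, Assumption 1 covers binomial genotypes with allele frequencies bounded away from 0 and 1. Gaussian random effects are covered, with probability tending to one, by conditioning on $u$ and rescaling $l$.

Given $(n_0,n_1,N,K)$, let $\mathcal P_2$ be the class of models satisfying Assumption 1 and

$$Kw_1\le\Gamma,\qquad(1-K)w_0\le\Gamma .$$

Let $\mathcal P_1$ be the subclass in which, in addition, $Kw_1\ge1/\Gamma$ on $(t,\infty)$ and $(1-K)w_0\ge1/\Gamma$ on $(-\infty,t)$.

**Theorem 1.** *Under Assumption 2, for a sufficiently small $c_0=c_0(\kappa,\Gamma)$,*

$$\sup_{\mathcal P_i}\mathbb E|\hat\eta-\eta|\le C\psi_i,\qquad i=1,2 .$$

*Moreover, $\mathbb P(\hat\eta>\eta+CN^{-1/6})\le CN^{-\kappa/2}$ uniformly over $\mathcal P_2$.*

Thus the logarithmic part of the error is always an underestimate. The theorem follows from four lemmas. Put $\zeta=N^{-1/3}$ and $\tau=1+t$, so that $\tau^2\asymp H$. For $m\ge1$, put

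$$\beta=t+\sqrt m,\qquad\delta_1(m)=(m\beta)^{-2},\qquad\delta_2(m)=\tau^{-3/2}(m\beta)^{-1/2}.$$

Then $\tau\le\beta\le\tau\sqrt m$. Each $\delta_i$ is decreasing, and $\delta_i(m)\asymp\psi_i$ when $m\asymp L$.

**Lemma 1.** *There is $\alpha>0$ such that the following hold in $\mathcal P_2$.*

*(a) $\mathbb E_y\exp\{4\alpha(b\cdot(Z-\mu_yu))^2\}\le C$ for every unit vector $b$.*

*(b) $\mathbb E_yZ_k=u_k(\mu_y+O(\zeta))$, $\;\mathrm{Var}_0(Z_k)=1+O(N^{-2/5})$, and $\Lambda\asymp\tau$.*

*(c) Let $|b|=1$, $\max_k|b_k|\le\zeta$ and $r=b\cdot u$. If $g$ and its first three derivatives are bounded in absolute value by $e^{\alpha x^2}$, then*

$$\mathbb E_1g(b\cdot Z-r\mu_1)=\int U_rg(l-\mu_1)\,\nu_1(dl)+O(\zeta).$$

**Lemma 2.** *With probability at least $1-C/N$, the score equals $(1+O(\zeta))\,b\cdot Z$ plus a constant. The unit vector $b$ depends only on the first half, $\max_k|b_k|\le\zeta$, and $r=b\cdot u>0$ satisfies*

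$$r^{-2}\le C\Big(1+\frac N{nH}\Big),\quad r|d|=\Lambda\eta\,(1+O(N^{-1/6})),\quad\Delta=\Lambda r\,(1+O(N^{-1/6})).$$

**Lemma 3.** *If $c_0$ is small enough, then with probability at least $1-CN^{-\kappa/2}$,*

$$\Big|\hat M_r(q^2)-\int q(l-\mu_1)^2\,\nu_1(dl)\Big|\le\varepsilon_N\|q\|_\gamma^2\qquad\text{for all }q\in\Pi_{\hat m}.$$

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $m\ge1$, $\varepsilon\le\exp(-C_1\beta\sqrt m)$ and $\theta\in(0,1)$. Let $M'$ and $M=M'\circ U_\theta$ be linear functionals on $\Pi_{2m}$ such that, for all $q\in\Pi_m$,*

$$M'(q^2)\ge0,\qquad0\le M(q^2)-\int q(l-\mu_1)^2\,\nu_1(dl)\le2\varepsilon\|q\|_\gamma^2 .$$

*If the model belongs to $\mathcal P_i$, then $1-\theta^2\le C\delta_i(m)$.*

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 3. Lemma 2 gives

$$r^2|d|/\Delta=\eta\,(1+O(N^{-1/6})), \tag{3}$$

and hence $cL\le\hat m\le1+2c_0\log n$. Since $t^2\le2H\le C\log N$, the condition on $\varepsilon$ in Lemma 4 holds with $m=\hat m$ and $\varepsilon=\varepsilon_N$ when $c_0$ is small.

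By Lemma 3, $r$ is feasible, so $\hat r\le r$. Together with (3), this proves the last assertion.

If $\rho<r$ is feasible, apply Lemma 4 with

$$M'=\hat M_\rho+\varepsilon_N\gamma,\qquad M=\hat M_r+\varepsilon_N\gamma,\qquad\theta=\rho/r .$$

It follows that $1-\hat r^2/r^2\le C\delta_i(\hat m)\le C\psi_i$. The error in (3) and the probability of the excluded events are negligible, because $\psi_i\ge c(\log N)^{-3}$. ∎

## 5 Optimality of the rate

**Theorem 2.** *Under Assumption 2, every estimator $\tilde\eta$ satisfies*

$$\sup_{\mathcal P_i}\mathbb E|\tilde\eta-\eta|\ge c\,\psi_i,\qquad i=1,2 .$$

*This remains true if $K$ is known, the population genotypes are known to be standard Gaussian, and $p$ is known to be nondecreasing in $|l-t|$ on each side of $t$.*

We first construct two recruitment rules whose effect on the first $m$ moments compensates for a change of heritability.

**Lemma 5.** *There is $c_1\in(0,1/2]$ with the following property. Let $x_0\in\{t,-t\}$, $m\ge1$, $i\in\{1,2\}$, $s=c_1\delta_i(m)$ and $\theta=\sqrt{1-s}$. There are nondecreasing probability densities $w,\tilde w$ with respect to $\gamma$, vanishing on $(-\infty,x_0]$, such that*

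$$\int q\,\tilde w\,d\gamma=\int q\,U_\theta w\,d\gamma\qquad\text{for all }q\in\Pi_m. \tag{4}$$

*Both are at most $\Gamma/\bar\Phi(x_0)$. If $i=1$, both are at least $1/(\Gamma\bar\Phi(x_0))$ on $(x_0,\infty)$.*

Use this lemma with $x_0=t$ for the cases. Use it with $x_0=-t$, followed by a reflection, for the controls. This gives two monotone recruitment rules $(w_0,w_1)$ and $(\tilde w_0,\tilde w_1)$ allowed in $\mathcal P_i$.

Take Gaussian genotypes and $u=\sqrt\eta\,v$, with $v$ uniform on the unit sphere. Let $\mathbb Q$ be the law of the data under the first rule with $\eta=(1-s)/2$. Let $\tilde{\mathbb Q}$ be its law under the second rule with $\eta=1/2$.

**Lemma 6.** *If $m=\lceil C_2L\rceil$ and $C_2$ is a large enough constant, then $\mathrm{TV}(\mathbb Q,\tilde{\mathbb Q})\le1/4$.*

*Proof of Theorem 2.* Conditioning $v$ on $\max_k|v_k|\le N^{-2/5}$ changes each law by $o(1)$ in total variation, and places both priors on $\mathcal P_i$. The two heritabilities differ by $s/2$. The two Bayes risks of $\tilde\eta$ therefore sum to at least $(s/2)(3/4-o(1))$. Finally, $s\asymp\psi_i$. ∎

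## 6 Numerical illustration

The following figures come from the formulas for truncated Gaussian moments. Let $K=0.01$, so that $t=2.326$ and $\lambda=2.692$. Suppose that only the more severe half of the cases ($l>2.576$) and only the controls with $l<0$ are eligible. This rule is allowed in $\mathcal P_2$ with $\Gamma=2$.

Here $\mu_1=2.892$ and $\mu_0=-0.798$. By (2), the estimator of Section 3.1 converges to $1.88\,\eta$, although it uses the correct prevalence.

If our estimator is run at degree one, then $\hat r^2=(1-\hat v)_+/(1+\varepsilon_N)$, where $\hat v$ is the empirical variance of the case scores. Its limit is

$$\eta\,(1-\mathrm{Var}(\nu_1))=0.91\,\eta .$$

In this example the first degree removes most of the bias, and the slow rate concerns what remains.

## 7 Discussion

Heritability remains identifiable under liability-dependent recruitment, and (1) gives the minimax cost of not knowing the rule. The quantity $L$ is the order of the number of usable moments. Rarity helps in two ways: it makes the score more accurate, and it confines the liabilities of the cases to a layer of width $H^{-1/2}$.

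For comparison, a bounded reweighting of the controls can move $\mu_0$ by a constant. The worst-case bias in (2) is then of order $H^{-1/2}$ at every sample size, whereas $\psi_1$ and $\psi_2$ are always $O(1/H)$.

The results rely on a Gaussian environment, independent SNPs, and recruitment that depends on the liability alone. We have not optimized $c_0$ or run simulations. Linkage disequilibrium and sample sizes below $N^{2/3}$ are not treated.

## 8 Proofs

### 8.1 Classical inequalities

For $x\ge0$ we have $c(1+x)\le\phi(x)/\bar\Phi(x)\le1+x$. The density $f$ of $l-t$ under $\nu_1$ therefore satisfies

$$f(x)\le C\tau e^{-tx-x^2/2}\mathbf 1\{x>0\},\qquad\text{and in }\mathcal P_1,\quad f\ge c\tau\ \text{ on }(0,1/\tau]. \tag{5}$$

The upper bound alone gives $\mu_1-t\asymp1/\tau$ and $\mathrm{Var}(\nu_1)\le C/\tau^2$.

Let $Q$ be a polynomial of degree at most $D$ and $I$ an interval. The inequalities of Markov and Chebyshev give

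$$\sup_I|Q'|\le\frac{2D^2}{|I|}\sup_I|Q|,\qquad|Q(x)|\le e^{2D\sqrt{\mathrm{dist}(x,I)/|I|}}\sup_I|Q|\quad(x\in\mathbb R). \tag{6}$$

Gaussian hypercontractivity gives $\|q^2\|_\gamma\le3^m\|q\|_\gamma^2$ for $q\in\Pi_m$.

Finally, for $x\ge0$,

$$xy+y^2/2\ge(x+\sqrt m)\,y/2\qquad\text{if }y\ge4m/(x+\sqrt m). \tag{7}$$

Indeed, the first term on the left suffices when $x\ge\sqrt m$, and the second suffices otherwise.

### 8.2 Proof of Lemma 1

An exponential tilt makes the Gaussian approximation uniform in $K$. Put $t_1=t$ and $t_0=0$, and fix $y$. Let $\mathbb P^*$ have density proportional to $e^{t_yZ\cdot u}$ with respect to the population law, and put $X=Z-t_yu$.

Under $\mathbb P^*$ the $X_k$ are independent. Since $t|u_k|\le1$, they are uniformly sub-Gaussian. Expanding the cumulant generating function of $Z_k$ gives

$$|\mathbb E^*X_k|\le C\tau^2u_k^2,\qquad|\mathbb E^*X_k^2-1|\le C\tau|u_k|. \tag{8}$$

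In particular $|\mathbb E^*X|\le1$, so all unit projections of $X$ are uniformly sub-Gaussian.

Define

$$\omega(x)=w_y(t_y+x)\frac{\phi(t_y+x)}{\phi(x)},\qquad\chi(z)=\mathbb E\,\omega(z+e).$$

Completing the square in the density of $e$ shows that $d\mathbb P_y/d\mathbb P^*\propto\chi(u\cdot X)$. Also, $\omega\phi$ is the density of $l-t_y$ under $\nu_y$.

For $y=0$ we have $\omega\le2\Gamma$. For $y=1$ we have $\omega(x)\le C\tau e^{-tx}\mathbf 1\{x>0\}$. Thus either $\sup\omega\le C$ or $\int\omega\,dx\le C$. As $\mathrm{Var}(e)\ge\kappa$, the function $\chi$ and its first four derivatives are bounded by $C$.

Apply Lindeberg's method to

$$G(X)=g\big(b\cdot X+r(t_y-\mu_y)\big)\,\chi(u\cdot X),$$

replacing the $X_k$ one at a time by standard Gaussian variables. We have $|t_y-\mu_y|\le C$, and all hybrid sums are uniformly sub-Gaussian. For small $\alpha$, the factors multiplying the coefficients $b_k,u_k$ in each third-order Taylor expansion therefore have bounded expectation. By (8), the total error is at most

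$$C\sum_k\Big\{(|b_k|+|u_k|)\tau^2u_k^2+(b_k^2+u_k^2)\tau|u_k|+|b_k|^3+|u_k|^3\Big\}\le C\zeta .$$

For Gaussian $X$, the pair $(b\cdot X,\,u\cdot X+e)$ is standard Gaussian with correlation $r$. In that case $\mathbb EG(X)=\int U_rg(l-\mu_y)\,\nu_y(dl)$.

The same replacement, applied to $\chi(u\cdot X)$ and $\chi'(u\cdot X)$, gives

$$\mathbb E^*\chi(u\cdot X)=1+O(\zeta),\qquad\mathbb E^*\chi'(u\cdot X)=\int x\,\omega\,d\gamma+O(\zeta)=\mu_y-t_y+O(\zeta).$$

This proves (c). It also shows that $d\mathbb P_y/d\mathbb P^*\le C$, which proves (a).

Expanding $\chi$ in $u_kX_k$ and using (8), we obtain

$$\mathbb E^*[X_k\chi(u\cdot X)]=u_k\,\mathbb E^*\chi'(u\cdot X)+O(\tau^2u_k^2).$$

This gives the mean in (b). For $y=0$, a first-order expansion gives $\mathbb E_0Z_k^2=1+O(|u_k|)$, and hence the variance. Finally, $\mu_0\le t$, $|\mu_0|\le C$ and $\mu_1-t\asymp1/\tau$. Thus $\max(c/\tau,\,t-C)\le\Lambda\le C\tau$, which gives $\Lambda\asymp\tau$. ∎

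### 8.3 Proof of Lemma 2

Let $D_k=d_k\hat\sigma_k/\sigma_k$. By Lemma 1, $\mathbb ED_k=u_k(\Lambda+O(\zeta))$, and every unit projection of $D-\mathbb ED$ is sub-Gaussian with scale $C/\sqrt n$. Note that $n\zeta^2\ge N^\kappa$. With probability at least $1-C/N$, we therefore have

$$|D-\mathbb ED|\le C\sqrt{N/n},\qquad\max_k|D_k-\mathbb ED_k|\le C\sqrt{(\log N)/n},$$

$$|u\cdot(D-\mathbb ED)|\le\zeta,\qquad\max_k|\sigma_k/\hat\sigma_k-1|\le\zeta .$$

The first bound uses a net of the sphere, and the last uses Bernstein's inequality. On this event, $c\tau\le|d|\le C(\tau+\sqrt{N/n})$.

The coefficient of $Z_k$ in $S$ is $\tilde b_k=(\sigma_k/\hat\sigma_k)^2D_k/|d|$, and $|\tilde b|=1+O(\zeta)$. Put $b=\tilde b/|\tilde b|$. Then

$$\max_k|b_k|\le C\big(N^{-2/5}+\sqrt{(\log N)/n}\big)\le\zeta,$$

$$|\tilde b|\,r\,|d|=D\cdot u+O(\zeta|D|)=\Lambda\eta\,(1+O(N^{-1/6})).$$

This proves the assertions on $r|d|$ and $r^{-2}$. In particular,

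$$r^2\ge cN^{\kappa-1/3}. \tag{9}$$

Given the first half, $\Delta/|\tilde b|$ has mean $\Lambda r+O(\zeta)$. It lies within $\zeta$ of this mean with probability at least $1-C/N$. By (9), $\zeta/r\le CN^{-1/6}$, which proves the assertion on $\Delta$. ∎

### 8.4 Proof of Lemma 3

We have $\sqrt{j!}\,h_j(x)=\mathbb E(x+\mathrm iW)^j$ and $h_j'=\sqrt j\,h_{j-1}$. Hence, for any fixed $\alpha'>0$ and all $j\ge1$, the polynomial $h_j$ and its first three derivatives are bounded by $C(\alpha')^je^{\alpha'x^2}$.

Condition on a first half satisfying the bounds of Section 8.3. For the cases of the second half, put $x_i=b\cdot Z_i-r\mu_1$. Their average is $O(\zeta)$ on an event $E$ of probability at least $1-C/N$. On $E$,

$$|h_j(S_i-\bar S)-h_j(x_i)|\le C^j\zeta e^{\alpha x_i^2}.$$

Let $a_j=\int h_j(l-\mu_1)\,\nu_1(dl)$. By Lemma 1, $h_j(x_i)$ has mean $r^ja_j+O(C^j\zeta)$ and variance at most $C^j$. Since $n^{-1/2}\le\zeta$,

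$$\mathbb E\big[|\hat a_j-r^ja_j|\,\mathbf 1_E\big]\le C^j\zeta .$$

By (3), on the event of Lemma 2 we have $\hat m\le m^*$, where

$$m^*=1\vee\Big\lfloor\frac{c_0\log n}{\log(2+\kappa/(2r^2))}\Big\rfloor$$

depends only on the first half. For $q\in\Pi_{m^*}$, every Hermite coefficient of $q^2$ is at most $3^{m^*}\|q\|_\gamma^2$ in absolute value. The difference in Lemma 3 is thus at most $\mathcal E\|q\|_\gamma^2$, where

$$\mathcal E=3^{m^*}\sum_{j=1}^{2m^*}r^{-j}|\hat a_j-r^ja_j|,\qquad\mathbb E[\mathcal E\mathbf 1_E]\le(C/r^2)^{m^*}\zeta .$$

If $m^*=1$, this bound is at most $CN^{-\kappa}$ by (9). Otherwise it is at most $n^{Cc_0}\zeta\le N^{-1/6}$ for small $c_0$. Markov's inequality completes the proof. ∎

### 8.5 Proof of Lemma 4

Put $s=1-\theta^2$. Since $U_\theta(x^2)=\theta^2x^2+s$ and $M'(1)=M(1)\ge1$,

$$s\le M(x^2)\le\mathrm{Var}(\nu_1)+2\varepsilon\le C/\tau^2 .$$

This proves the lemma for bounded $m$. We now assume that $m$ exceeds a large constant.

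**A three-point inequality.** For $q\in\Pi_m$, let $F(a)=M\big(q(\cdot+\mu_1-t+a)^2\big)$. Let $\phi_s$ be the $\mathcal N(0,s)$ density. Then

$$F(a)=\int M'\big(q(\theta\,\cdot+\mu_1-t+z)^2\big)\,\phi_s(z-a)\,dz,$$

and the first factor of the integrand is nonnegative. Since $\phi_s(z-a)^2=e^{a^2/s}\phi_s(z)\phi_s(z-2a)$, the Cauchy–Schwarz inequality gives

$$F(a)^2\le e^{a^2/s}F(0)F(2a). \tag{10}$$

**Test polynomials.** Put $R=100m/\beta$, so that $R\tau\ge100\sqrt m$. Let $T(x)=T_m(1-2x/R)$, where $T_m$ is the Chebyshev polynomial. Then $|T|\le1$ on $[0,R]$, and $|T(x)|\le e^{2m\sqrt{|x|/R}}$ on $\mathbb R$.

Suppose that $|q|\le C\max(1,|T|)$ and $|a|\le R/2$. By (5) and (7),

$$\int_{R-a}^\infty q(x+a)^2f(x)\,dx\le C\tau\int_{R/2}^\infty e^{8mx/R-\beta x/2}\,dx\le Ce^{-m}.$$

Also, $\mu_1-t\le R/2$ and $2\sqrt{m\beta|W|}\le\beta\sqrt m+\sqrt m\,|W|$. Hence

$$\|q(\cdot+\mu_1-t+a)\|_\gamma^2\le Ce^{4m}\,\mathbb Ee^{\sqrt{m\beta|W|}}\le e^{C\beta\sqrt m}.$$

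If $C_1$ is large enough, we conclude that

$$\int q(x+a)^2f(x)\,dx\le F(a)\le\int_0^{R-a}q(x+a)^2f(x)\,dx+Ce^{-m}. \tag{11}$$

**The class $\mathcal P_2$.** Take $q=T$ and $a_0=2(\mu_1-t)\asymp1/\tau$, so that $\int_0^{a_0}f\ge1/2$. For $y\ge0$ we have $T(-y)=\cosh g(y)$, where $g(y)=2m\,\mathrm{arsinh}\sqrt{y/R}$. By (11),

$$F(0)\le C,\qquad F(-4a_0)\ge\tfrac18e^{2g(3a_0)},\qquad F(-8a_0)\le Ce^{2g(8a_0)}.$$

The ratio $a_0/R\le C/\sqrt m$ is small, and $4\sqrt3>2\sqrt8$. Therefore (10) yields

$$16a_0^2/s\ge4g(3a_0)-2g(8a_0)-C\ge c\sqrt{m\beta/\tau}.$$

This is $s\le C\delta_2(m)$.

**The class $\mathcal P_1$.** Fix an integer $j$, to be chosen, and let $m$ be large in terms of $j$. Until $j$ is chosen, constants do not depend on it. Write $x=R\sin^2(\varphi/2)$, so that $T(x)=\cos m\varphi$. Let $\xi\asymp j^2R/m^2$ be the zero of $T$ at $m\varphi=(j-\frac12)\pi$, and take

$$q(x)=\frac\xi j\,\frac{T(x)}{x-\xi}.$$

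For $|x-\xi|\le\xi/2$ we have $|T'(x)|\le m/\sqrt{x(R-x)}\le Cj/\xi$. Hence

$$|q(x)|\le C\min\Big(1,\frac{\xi}{j|x-\xi|}\Big)\quad\text{on }[0,R],$$

and $|q|\le2|T|$ outside $[0,R]$.

The condition $|m\varphi-j\pi|\le\pi/4$ defines an interval of length at least $c\xi/j$ inside $[\xi,\,\xi+C\xi/j]$. On this interval $|q|\ge c$. For large $m$ we also have $C\xi/j\le1/\tau$ and $2\xi\le R/2$. Finally, $\tau\xi/j^2\ge cm^{-3/2}$, which absorbs the term $e^{-m}$ in (11). Thus (5) and (11) give

$$F(0)\le C\tau\xi/j,\qquad F(\xi)\ge c\tau\xi/j,\qquad F(2\xi)\le C\tau\xi/j^2 .$$

By (10), $e^{\xi^2/s}\ge cj$. Choose $j$ with $cj\ge e$. Then $s\le\xi^2\le C\delta_1(m)$. ∎

### 8.6 Proof of Lemma 5

We use the following proposition, which is proved in the Appendix. Write $F_q(z)=\int_z^\infty q\,d\gamma$.

**Proposition 1.** *Let $z_0\in\mathbb R$ and $m\ge1$. Put*

$$z_+=z_0\vee0,\qquad\beta_0=z_++\sqrt m,\qquad R_0=100m/\beta_0,\qquad I=[z_0\vee(-R_0),\,z_++R_0].$$

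*Let $\|\cdot\|$ be the supremum norm on $[z_0,\infty)$. There is an absolute constant $C\ge1$ such that, with $\Omega=Cm\beta_0$, every $q\in\Pi_m$ satisfies:*

*(a) $\|q'\phi\|\le\Omega\|q\phi\|$;*

*(b) $\|q\phi\|\le8\Omega\|F_q\|$ and $\|q\phi\|\le32\Omega^2\int_I|F_q|$;*

*(c) $|q\phi|(z_0-y)\le C\exp\big(C\sqrt{m\beta_0y}+z_+y\big)\|q\phi\|$ for all $y\ge0$.*

Taking $q=1$ in (4) shows that $w$ and $\tilde w$ have the same mass. We may therefore normalize them after constructing them.

**The case $i=1$.** Take $z_0=x_0$, so that $\Omega\le Cm\beta$. The operator $\mathcal Aq=q''-xq'$ preserves $\Pi_m$, and $F_{\mathcal Aq}=-q'\phi$. By (a) and (b), $\|F_{\mathcal Aq}\|\le8\Omega^2\|F_q\|$. Since $U_\theta=\exp(\log(1/\theta)\mathcal A)$, for small $c_1$ we have

$$\|F_{U_\theta q}-F_q\|\le(\theta^{-8\Omega^2}-1)\|F_q\|\le\frac{\Gamma-1}\Gamma\|F_q\|. \tag{12}$$

Let $\mathcal W$ be the set of nondecreasing functions that vanish on $(-\infty,x_0]$ and take values in $[1,\Gamma]$ on $(x_0,\infty)$. It is convex, and it is compact in $L^2(\gamma)$ by Helly's theorem. Suppose that no pair in $\mathcal W$ satisfies (4). Strict separation in the dual of $\Pi_m$ then gives $q\in\Pi_m$ such that

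$$\int(U_\theta q)\,w\,d\gamma>\int q\,\tilde w\,d\gamma\qquad\text{for all }w,\tilde w\in\mathcal W. \tag{13}$$

Let $z\ge x_0$ maximize $|F_q|$. Consider the two functions

$$\mathbf 1_{(x_0,\infty)}\qquad\text{and}\qquad\mathbf 1_{(x_0,\infty)}+(\Gamma-1)\mathbf 1_{(z,\infty)}.$$

If $F_q(z)\ge0$, take the first as $w$ and the second as $\tilde w$. Otherwise exchange them. In both cases, (12) shows that the left side of (13) minus the right side is at most

$$\Gamma\|F_{U_\theta q}-F_q\|-(\Gamma-1)\|F_q\|\le0 .$$

This contradiction proves that a pair in $\mathcal W$ satisfies (4). After normalization it has the required bounds.

**The case $i=2$.** Choose $\varepsilon\in(0,1/2]$ with $(1+2\varepsilon)e^{2\varepsilon}\le\Gamma$. Apply Proposition 1 at $z_0=x_0+\varepsilon/\tau$. Then $z_+\le\tau$, $\beta_0\le2\beta$ and $50/\tau\le|I|\le2R_0$. Put

$$w(x)=\mathbf 1\{x>z_0\}+\varepsilon\,\frac{|I\cap(-\infty,x]|}{|I|}.$$

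The function $U_\theta w$ is nondecreasing, but it has some mass to the left of $x_0$. We shall remove this mass and restore the moments by a small perturbation.

For small $c_1$ we have $s\tau\le\varepsilon/(4\tau)$. For $y\ge\varepsilon/\tau$, it follows that

$$U_\theta w(z_0-y)\le2\,\bar\Phi\Big(\frac{\theta y+(1-\theta)z_0}{\sqrt s}\Big)\le2e^{-y^2/(32s)}.$$

Now $y^2/s=c_1^{-1}(\tau y)^2\sqrt{m\beta/\tau}$. For small $c_1$, the exponent in (c) is therefore at most $y^2/(64s)$ on this range. Integrating in $y$ and then using (b), we get

$$\Big|\int_{-\infty}^{x_0}q\,U_\theta w\,d\gamma\Big|\le\frac{C\Omega^2}\tau\,e^{-\varepsilon^2\sqrt m/(64c_1)}\int_I|F_q| .$$

By the Hahn–Banach theorem, there is a bounded function $g$ on $I$ such that

$$\int_IgF_q=\int_{-\infty}^{x_0}q\,U_\theta w\,d\gamma\quad(q\in\Pi_m),\qquad|I|\sup|g|\le Cm^{7/2}e^{-\varepsilon^2\sqrt m/(64c_1)}.$$

For small $c_1$, the last bound is at most $\varepsilon/20$ for every $m$. Define

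$$\tilde w(x)=\mathbf 1\{x>x_0\}\Big(U_\theta w(x)+\int_{I\cap(-\infty,x]}g\Big).$$

Fubini's theorem gives (4).

It remains to check monotonicity and the bounds. For $x\in I$, the point $\theta x$ is within $sz_+\le\sqrt s$ of $I$, and $|I|\ge4\sqrt s$. Hence

$$(U_\theta w)'(x)\ge\frac{\theta\varepsilon}{|I|}\,\mathbb P(1\le W\le2)\ge\frac\varepsilon{20|I|}\ge|g(x)|.$$

So $\tilde w$ is nondecreasing and nonnegative. Both $w$ and $\tilde w$ are at most $1+2\varepsilon$, and their common mass is at least $\bar\Phi(z_0)\ge e^{-2\varepsilon}\bar\Phi(x_0)$. Normalization completes the proof. ∎

### 8.7 Proof of Lemma 6

Hiding a moment-matched law along a random direction is a device of Diakonikolas, Kane and Stewart (2017). Here the data carry information about that direction under both hypotheses, so we work with its posterior law.

Put $B=\Gamma/K$. Given $v$, an observation from group $y$ has density $f_y(v\cdot z)$ or $\tilde f_y(v\cdot z)$ with respect to $\gamma^{\otimes N}$, where

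$$f_y=U_{1/\sqrt2}\,U_\theta w_y,\qquad\tilde f_y=U_{1/\sqrt2}\,\tilde w_y .$$

Both are at most $B$. By (4),

$$\tilde f_y-f_y=\sum_{j>m}c_{y,j}h_j,\qquad\sum_jc_{y,j}^2\le4B\,2^{-m}.$$

Pass from $\mathbb Q$ to $\tilde{\mathbb Q}$ by changing the conditional law of one observation at a time. At a given step, let $G_v\le B^n$ be the conditional density of the other observations. Let $\bar G$ be its average over $v$, and let $\pi$ be the law with density $G_v/\bar G$ with respect to the uniform measure on the sphere. The total variation cost of this step is the expectation, under $\bar G$, of

$$\frac12\Big\|\int(\tilde f_y-f_y)(v\cdot z)\,\pi(dv)\Big\|_{L^1(\gamma^{\otimes N})}.$$

This quantity is at most one. We also have the identity

$$\int h_j(v\cdot z)\,h_{j'}(v'\cdot z)\,d\gamma^{\otimes N}=\mathbf 1\{j=j'\}\,(v\cdot v')^j .$$

Bounding the $L^1$ norm by the $L^2$ norm, the quantity is therefore at most

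$$\sqrt B\,2^{-m/2}\Big(\iint|v\cdot v'|^m\,\pi(dv)\,\pi(dv')\Big)^{1/2}.$$

The event $\bar G<e^{-n}$ has probability at most $e^{-n}$ under $\bar G$. Outside it, the density of $\pi$ is at most $e^J$, where $J=\lceil n\log(eB)\rceil\le CnH$. For uniform $v$ and any unit vector $v'$, we have $\mathbb E(v\cdot v')^{2J}\le(2J/N)^J$. Since $m\le2J$, Jensen's inequality gives

$$\int|v\cdot v'|^m\,\pi(dv)\le(2eJ/N)^{m/2}.$$

Summing over the $n$ steps,

$$\mathrm{TV}(\mathbb Q,\tilde{\mathbb Q})\le ne^{-n}+n\sqrt B\,2^{-m/2}\Big(1\wedge\frac{CnH}N\Big)^{m/4}\le ne^{-n}+n\sqrt B\,\Big(2+\frac N{nH}\Big)^{-cm}.$$

The last factor is at most $n^{-cC_2}$, and $B\le\Gamma n^{1/\kappa}$. A large $C_2$ gives the result. ∎

## Appendix: proof of Proposition 1

We follow the classical method for weighted polynomials (see Levin and Lubinsky, 2001): restrict the range, then replace the weight by a polynomial. The details are included because we need uniformity in $z_0$. Put $V(x)=(x^2-z_+^2)/2$, so that $\phi\propto e^{-V}$.

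**Restricting the range.** Let $Q\in\Pi_{2m}$ and $J=[z_+,\,z_++m/\beta_0]$. On $J$ we have $0\le V\le3m/2$. Let $y=am/\beta_0$ with $a\ge100$. Take $x=z_++y$, or $x=-y$ if $z_+=0$. By (6) and (7),

$$|Qe^{-V}|(x)\le e^{m(3/2+4\sqrt a-a/2)}\sup_J|Qe^{-V}|\le\sup_J|Qe^{-V}| .$$

Thus $\|Q\phi\|$ is attained on $I$. If $z_0\le-R_0$, the supremum over all of $\mathbb R$ is also attained there.

**Replacing the weight.** Within distance $R_0$ of $I$, we have $|x|\le C\beta_0$ and $|V|\le Cm$. Let $P=\sum_{j\le C'm}(-V)^j/j!$, where $C'$ is a large absolute constant. On this set,

$$|P-e^{-V}|\le e^{-V}/2,\qquad|P'|\le2|x|e^{-V}.$$

Apply Markov's inequality (6) on $I$ to $qP$, whose degree is at most $Cm$. Since $q'P=(qP)'-qP'$, we obtain

$$|q'\phi|+|xq\phi|\le Cm\beta_0\|q\phi\|\quad\text{on }I .$$

Restricting the range for $q'$ and for $q'-xq$ now gives (a), and also $\|(q\phi)'\|\le\Omega\|q\phi\|$.

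It follows that $I$ contains an interval of length $1/(2\Omega)$ on which $F_q'=-q\phi$ has constant sign and modulus at least $\|q\phi\|/2$. On that interval, the oscillation of $F_q$ is at least $\|q\phi\|/(4\Omega)$, and the integral of $|F_q|$ is at least $\|q\phi\|/(32\Omega^2)$. This proves (b).

Assertion (c) has already been shown when $z_0\le-R_0$. Otherwise $z_0$ is the left endpoint of $I$. For $y\le R_0$, apply Chebyshev's inequality (6) to $qP$. For $y>R_0$, apply it to $q$, using

$$\sup_I|q|\le e^{Cm}\|qe^{-V}\|,\qquad m\le m\sqrt{y/R_0},\qquad e^{-V(z_0-y)}\le e^{z_+y}.$$

Since $m\sqrt{y/R_0}=\sqrt{m\beta_0y}/10$, this proves (c). ∎

## References

- Barry, C.-J. S., Gholipourshahraki, T., Kutalik, Z., Vilhjálmsson, B. J. and Agerbo, E. (2026). Navigating selection bias in genome-wide association studies (GWAS). arXiv:2611.09429.
- Bonnet, A. (2016). Heritability estimation of diseases in case-control studies. arXiv:1611.02910.
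- Bulmer, M. G. (1971). The effect of selection on genetic variability. *Am. Nat.* 105.
- Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
- Daetwyler, H. D., Villanueva, B. and Woolliams, J. A. (2008). Accuracy of predicting the genetic risk of disease using a genome-wide approach. *PLoS ONE* 3.
- Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Falconer, D. S. (1965). The inheritance of liability to certain diseases, estimated from the incidence among relatives. *Ann. Hum. Genet.* 29.
- Gal, J., Sankararaman, S. and Rosset, S. (2026). Bias in method-of-moments heritability estimation under model misspecification. arXiv:2611.12615.
- Golan, D., Lander, E. S. and Rosset, S. (2014). Measuring missing heritability: inferring the contribution of common variants. *PNAS* 111.
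- Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *J. Econometrics* 184.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lee, S. H., Wray, N. R., Goddard, M. E. and Visscher, P. M. (2011). Estimating missing heritability for disease from genome-wide association studies. *Am. J. Hum. Genet.* 88.
- Levin, E. and Lubinsky, D. S. (2001). *Orthogonal Polynomials for Exponential Weights*. Springer.
- Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.
- Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6.
- Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* 80.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
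- Weissbrod, O., Flint, J. and Rosset, S. (2018). Estimating SNP-based heritability and genetic correlation in case-control studies directly and with summary statistics. *Am. J. Hum. Genet.* 103.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Yap, C. X. et al. (2018). Misestimation of heritability and prediction accuracy of male-pattern baldness. *Nat. Commun.* 9.
- Yuan, J. et al. (2020). Leveraging correlations between variants in polygenic risk scores to detect heterogeneity in GWAS cohorts. *PLoS Genet.* 16.
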